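# A SHORT PROOF OF THE LINEAR APPROXIMATION FOR ROBUST NONPARAMETRIC REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Summary**

Theorem 3.1 of Boente and Fraiman (1990a) reduces the asymptotic distribution of a local M-estimate with estimated scale to that of a weighted mean of bounded variables. We obtain the underlying expansion, under weaker hypotheses, from one variance bound and the Cauchy–Schwarz inequality. The reduction also needs two conditions, on the slope and on the bias, which the original proof uses but the original statement omits. Examples show that it is false without either one. We verify both for the usual weights, in a symmetric location-scale model with a positive design density and under tail and bandwidth conditions. We also give a direct proof of the strong rate under the original assumptions.

## 1. Introduction

Consider a sample $(X_i,Y_i)$, $1\le i\le n$, of independent copies of $(X,Y)\in R^d\times R$, and let $F(y|u)$ be the conditional distribution function of $Y$ given $X=u$. Given nonnegative weights $W_{ni}(x)$ that depend only on $x,X_1,\dots,X_n$ and add up to one, put $F_n(y|x)=\sum_iW_{ni}(x)I\{Y_i\le y\}$.

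Three families of weights are customary. Kernel weights are proportional to $K((X_i-x)/h_n)$. Nearest neighbor with kernel weights replace $h_n$ by the distance $H_n$ from $x$ to its $k_n$th nearest neighbor. (If all the kernel values vanish, we use equal weights.) Nearest neighbor weights assign a fixed number $v_{nj}$ to the $j$th nearest neighbor, with $v_{n1}\ge\dots\ge v_{nn}$.

Let $\psi$ be a score function, $s(x)>0$ a conditional scale and $s_n(x)>0$ an estimate of it. Following Boente and Fraiman (1989), define $g(x)$ and its estimate $g_n(x)$ by

$$\int\psi\Big(\frac{y-g(x)}{s(x)}\Big)\,dF(y|x)=0, \tag{1.1}$$

$$\sum_{i=1}^nW_{ni}(x)\,\psi\Big(\frac{Y_i-g_n(x)}{s_n(x)}\Big)=0. \tag{1.2}$$

Boente and Fraiman (1990a), cited below as BF, studied the strong rate and the limit law of $g_n$. Their central result is Theorem 3.1, from which they derive asymptotic normality for the three families. Its difficulty is that $s_n$ depends on the responses and converges at no prescribed rate. They handle this by proving tightness of two processes in $C[0,1]$, using Theorem 12.3 of Billingsley (1968).

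The usual alternative is asymptotic equicontinuity of an empirical process; see van der Vaart (1998, Chapter 19) and, for nearest neighbors, Portier (2021). One may also assume a rate for the scale, as Boente and Martínez (2015) do for additive models. Härdle and Tsybakov (1988) treated simultaneous estimates of location and scale, and Boente and Fraiman (1990b) treated mixing observations.

The proof given here needs no tightness criterion, entropy bound or rate for $s_n$. After centering conditionally on the design, the derivative of the score with respect to the scale is a weighted sum of bounded, independent, centered variables. Its variance is immediate, and the Cauchy–Schwarz inequality then controls the increment between $s$ and $s_n$. This is the one-dimensional Sobolev inequality, an old device; compare Gallagher (1967). The rescaled score and the expansion in the location parameter are taken from BF, who also condition on the design in their Lemma 3.4.

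Theorem 3.1 of BF needs a correction. Its proof uses the consistency of $F_n$ and a bias estimate, their (3.3), and neither follows from the listed hypotheses. We therefore prove an expansion that is valid under those hypotheses alone. It gives their conclusion under two conditions corresponding to these steps, and we show that neither condition can be dropped.

Section 2 states the strong rate. Section 3 contains the expansion, the examples and the normal limits. The remaining proofs are in Section 4.

We keep the labels of BF for the assumptions and omit $x$ when it is fixed, writing $W_i,g,s,g_n,s_n,F,F_n$. The symbol $E_X$ denotes expectation given $X_1,\dots,X_n$, and $C$ is a constant that may change from line to line. Throughout we assume:

**H1.** $\psi$ is continuous, bounded and strictly increasing, and takes both signs.

## 2. Strong convergence rates

Put $\theta_n=(c_n\log n)^{1/2}$. We use the following parts of the assumptions of BF.

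**H2.** $\max_iW_i\le c_n$ a.s., where $c_n\log n\to0$.

**H3, H7.** For some $c>0$, the observations other than the $[c/c_n]$ nearest to $x$ have total weight at most $c\theta_n$ a.s.

**H4.** $X$ has a density $f$, which is continuous at $x$, and $f(x)>0$.

**H5.** The law $F$ is symmetric about $g$.

**H6.** $F$ is continuous, and $\sup_y|F(y|u)-F(y|x)|\le C\|u-x\|$ for $u$ near $x$.

**H8.** $nc_n\theta_n^d$ is bounded away from zero for large $n$.

**Lemma 2.1.** *If H2 to H4 and H6 to H8 hold, then $\sup_y|F_n(y)-F(y)|=O(\theta_n)$ a.s.*

**Theorem 2.1.** *Assume H1 to H8, and let $\psi$ be odd with a continuous, positive and bounded derivative. Suppose that $s_n$ is the median absolute deviation of $F_n$, or that $s_n\to s$ a.s. Then $g_n-g=O(\theta_n)$ a.s.*

**Remark 2.1.** For these two results we follow the plan of BF. The only gain is that a binomial count and an integration by parts replace the three results that they quote from other papers.

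## 3. Asymptotic distribution

We need the following conditions on the score.

**H9′.** $\psi$ is continuously differentiable and $t\psi'(t)$ is bounded.

**H10.** $\lambda=\int\psi'((y-g)/s)\,dF(y)\ne0$.

Assumption H9 of BF requires a continuous $\psi''(t)=O(|t|^{-2-\epsilon})$, and it implies H9′. Indeed, $\psi'$ then has limits at $\pm\infty$. These vanish because $\psi$ is bounded, so $\psi'(t)=O(|t|^{-1-\epsilon})$.

From now on, $c_n$ is any positive sequence such that

$$\sum_iW_i^2=O_P(c_n). \tag{3.1}$$

BF assume the stronger bound $E\sum_iW_i^2\le Cc_n$. For $\sigma>0$ put $\psi_\sigma(t)=\sigma\psi(t/\sigma)$ and

$$L_n(\sigma)=\sum_iW_i\,\psi_\sigma(Y_i-g),\qquad \bar L_n(\sigma)=\sum_iW_i\int\psi_\sigma(y-g)\,dF(y|X_i).$$

Thus $\bar L_n(\sigma)=E_XL_n(\sigma)$ for fixed $\sigma$. The empirical slope and the change of bias caused by estimating the scale are

$$A_n=\sum_iW_i\,\psi'\Big(\frac{Y_i-g}{s}\Big),\qquad B_n=\bar L_n(s_n)-\bar L_n(s).$$

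**Lemma 3.1.** *Assume H1, H9′ and (3.1). If $s_n\to s$ in probability, then*

$$L_n(s_n)=L_n(s)+B_n+o_P(c_n^{1/2}).$$

*Proof.* We have $\partial\psi_\sigma(t)/\partial\sigma=\chi(t/\sigma)$, where $\chi(t)=\psi(t)-t\psi'(t)$ is bounded and continuous. Hence $D_n=L_n-\bar L_n$ is continuously differentiable, and

$$D_n'(\sigma)=\sum_iW_i\Big[\chi\Big(\frac{Y_i-g}{\sigma}\Big)-E_X\,\chi\Big(\frac{Y_i-g}{\sigma}\Big)\Big].$$

Given the design, the terms are independent and centered, so $E_X[D_n'(\sigma)^2]\le\|\chi\|_\infty^2\sum_iW_i^2$. By Fubini's theorem, the ratio $\int_0^{2s}D_n'(\sigma)^2d\sigma/\sum_iW_i^2$ has mean at most $2s\|\chi\|_\infty^2$. The integral is therefore $O_P(c_n)$. With probability tending to one $s_n\le2s$, and then the Cauchy–Schwarz inequality gives

$$|D_n(s_n)-D_n(s)|^2\le|s_n-s|\int_0^{2s}D_n'(\sigma)^2\,d\sigma=o_P(c_n).\qquad∎$$

The two quantities compared in Theorem 3.1 of BF are

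$$U_n=c_n^{-1/2}(g_n-g),\qquad V_n=\frac{c_n^{-1/2}L_n(s)}{\lambda}=\frac s\lambda\,c_n^{-1/2}\sum_iW_i\,\psi\Big(\frac{Y_i-g}s\Big).$$

**Theorem 3.1.** *Assume H1 and H9′. At each of the points $x_1,\dots,x_p$, assume H10 and (3.1), and let $g_n\to g$ and $s_n\to s$ in probability.*

*(a) At each point,*

$$(A_n+o_P(1))(g_n-g)=L_n(s)+B_n+o_P(c_n^{1/2}). \tag{3.2}$$

*(b) Suppose also that, at each point,*

$$\text{(C1)}\quad A_n\to\lambda\ \text{ in probability},\qquad\qquad\text{(C2)}\quad B_n=o_P(c_n^{1/2}).$$

*If either of the vectors $(U_n(x_j))_{j\le p}$ and $(V_n(x_j))_{j\le p}$ is bounded in probability, their difference tends to zero in probability. In particular, if one has a limit law, the other has the same limit law.*

*(c) Conversely, if (C1) holds, $V_n=O_P(1)$ and $U_n-V_n=o_P(1)$, then (C2) holds.*

**Remark 3.1.** The hypotheses listed in BF are H1, H5, H9, H10, $E\sum_iW_i^2\le Cc_n$ and the consistency of $g_n$ and $s_n$. They imply those of part (a). Condition (C1) follows from the consistency of $F_n$, which their proof imports. Condition (C2) is the conditional counterpart of their (3.3).

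Both examples below use $\psi=\arctan$ and satisfy all the listed hypotheses, with every conditional law symmetric. In both, the conclusion fails.

**Example 3.1 ((C1) fails, (C2) holds).** Let $X$ be uniform on $(-1,1)$. Let $Y=\pm1$ if $X>0$ and $Y=\pm2$ otherwise, with an independent fair sign. Take $x=1/2$, $W_i=c_n=1/n$ and $s_n=s=1$. Then $g_n\to0=g$, $B_n=0$, $\lambda=1/2$ and $A_n\to7/20$. By (3.2), $U_n=\frac{10}7V_n+o_P(1)$, while $V_n$ has a nondegenerate normal limit.

**Example 3.2 ((C1) holds, (C2) fails).** Let $X$ be uniform on $(-1/2,1/2)$. Given $X=u$, let $Y$ equal $-1$ or $\tan(\pi/4+u)$, each with probability $1/2$. At $x=0$, give equal weights to the observations with $|X_i|\le h=n^{-1/8}$, and put $c_n=1/(nh)$. Let $s$ and $s_n$ be half the distance between the $1/8$ and $7/8$ quantiles of $F$ and of $F_n$, respectively. Then $V_n$ is asymptotically normal, but $U_n\to+\infty$ in probability. This is checked in Section 4.

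We now turn to the three families of weights, for which (C1), (C2) and the consistency of $g_n$ will be proved. We use the following versions of assumptions N1 and N3 of BF.

**N1′.** $K$ is bounded and nonnegative, $\int K>0$, $\int\|u\|K(u)\,du<\infty$, and $\|u\|^{d+1}K(u)\to0$ as $\|u\|\to\infty$.

**N3′.** $F(y|u)=F_0((y-g(u))/s(u))$, with $F_0$ symmetric about zero. The function $s$ is continuous at $x$, $|g(u)-g(x)|\le C\|u-x\|$ for $u$ near $x$, and $g'(x,u)=\lim_{r\downarrow0}(g(x+ru)-g(x))/r$ exists for every $u$.

The *common assumptions* of the results below are these: $\psi$ is odd and satisfies H1 and H9′; the points $x_1,\dots,x_p$ are distinct; and at each of them H4, H10 and N3′ hold and $s_n\to s$ in probability.

We say that $g_n$ has *normal limit $(b,v)$* if $(U_n(x_j))_{j\le p}$ converges in law to independent normal variables with means $b(x_j)$ and variances

$$v(x_j)\,s^2(x_j)\int\psi^2dF_0\Big/\Big(\int\psi'dF_0\Big)^2.$$

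Write $b_K(x)=\int g'(x,u)K(u)\,du/\int K$ and $v_K=\int K^2/(\int K)^2$, and let $\omega$ be the volume of the unit ball.

*Kernel estimates.*

**Proposition 3.1.** *Under the common assumptions and N1′, let $c_n=1/(nh_n^d)\to0$ and $h_nn^{1/(d+2)}\to\beta<\infty$. Then $g_n$ has normal limit $b=\beta^{1+d/2}b_K$, $v=v_K/f$.*

*Nearest neighbor with kernel estimates.*

**Proposition 3.2.** *Under the common assumptions and N1′, let $c_n=1/k_n\to0$ and $(k_n/n)^{1/d}n^{1/(d+2)}\to\beta<\infty$. Then $g_n$ has normal limit $b=\beta^{1+d/2}(\omega f)^{-1/d}b_K$, $v=\omega v_K$.*

*Nearest neighbor estimates.*

**Proposition 3.3.** *Under the common assumptions, let $c_n=\sum_jv_{nj}^2$, and suppose that for some $k_n\to\infty$*

$$v_{n1}+\sum_{j>k_n}v_{nj}+(k_n/n)^{1/d}=o(c_n^{1/2}).$$

*Then $g_n$ has normal limit $b=0$, $v=1$.*

**Remark 3.2.** These propositions dispense with the differentiability of $K$, the Hölder condition on $s$ and the continuity of $F_0$ assumed in BF. They are narrower in one respect: N1′ asks for one more power of decay than N1, which does not ensure that $b_K$ exists. We have also made explicit that $c_n\to0$, that $\beta$ is finite, and that H4 is used in Proposition 3.3. The exponent $-1/d$ in Proposition 3.2 agrees with the proof of Lemma 3.3 of BF; their statement has $1/2$.

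One lemma gives all three propositions. Let $\Delta(u)$ be $g(u)-g(x)$ truncated to $[-1,1]$, so that $|\Delta(u)|\le C\min(1,\|u-x\|)$ for all $u$. Put $T_n(\delta)=\sum_iW_iI\{\|X_i-x\|>\delta\}$.

**Lemma 3.2.** *Under the common assumptions, let $c_n\to0$. Suppose that at each $x_j$, with constant limits in probability,*

$$c_n^{-1/2}\max_iW_i\to0,\qquad c_n^{-1}\sum_iW_i^2\to v, \tag{3.3}$$

$$c_n^{-1/2}\,T_n(\delta)\to0\quad\text{for every }\delta>0, \tag{3.4}$$

$$c_n^{-1/2}\sum_iW_i\Delta(X_i)\to b,\qquad c_n^{-1/2}\sum_iW_i|\Delta(X_i)|=O_P(1). \tag{3.5}$$

*Then $g_n\to g$ in probability, (C1) and (C2) hold, and $g_n$ has normal limit $(b,v)$.*

## 4. Proofs

**Proof of Lemma 2.1.** Let $N_n$ count the $X_i$ within distance $R\theta_n$ of $x$. By H4 and H8, we can fix $R$ so that $EN_n\ge2c/c_n$ for large $n$. Chernoff's bound for a binomial variable gives

$$P(N_n\le c/c_n)\le P(N_n\le EN_n/2)\le e^{-EN_n/8}\le e^{-c/(4c_n)},$$

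which is summable by H2. So, almost surely, the weight outside this ball is eventually at most $c\theta_n$. By H6, the function $\bar F_n(y)=\sum_iW_iF(y|X_i)$ then satisfies $\sup|\bar F_n-F|=O(\theta_n)$ a.s.

Choose $y_j$ with $F(y_j)=j/n$ for $1\le j<n$. Since $\sum_iW_i^2\le c_n$, Hoeffding's (1963) inequality, applied given the design, yields

$$P\big(\max_j|F_n(y_j)-\bar F_n(y_j)|>2\theta_n\big)\le2n\,e^{-8\theta_n^2/c_n}=2n^{-7}.$$

By monotonicity, $\sup|F_n-F|\le\max_j|F_n(y_j)-F(y_j)|+1/n$, and $1/n\le c_n=O(\theta_n)$. The Borel–Cantelli lemma finishes the proof. ∎

**Proof of Theorem 2.1.** Almost surely, $s_n$ eventually lies in a fixed compact interval $J\subset(0,\infty)$. This is clear if $s_n\to s$. For the median absolute deviation, choose $a,M>0$ so that $F$ gives mass less than $1/4$ to every interval of length $2a$, and more than $3/4$ to $[-M,M]$. Lemma 2.1 then gives $a\le s_n\le2M$ eventually.

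Let $\Lambda(t,\sigma)=\int\psi((y-t)/\sigma)\,dF(y)$. By symmetry, $\Lambda(g,\sigma)=0$ for all $\sigma$. The function $-\partial\Lambda/\partial t$ is continuous and positive, hence at least some $\eta>0$ on $[g-1,g+1]\times J$. Using (1.2) and integrating by parts, we get for large $n$

$$\eta\min(1,|g_n-g|)\le|\Lambda(g_n,s_n)|=\Big|\int\psi\Big(\frac{y-g_n}{s_n}\Big)d(F-F_n)(y)\Big|\le2\|\psi\|_\infty\sup|F_n-F|.$$

Now apply Lemma 2.1. ∎

**Proof of Theorem 3.1.** By (1.2), $\sum_iW_i\psi_{s_n}(Y_i-g_n)=0$. Subtracting this from $L_n(s_n)$ gives

$$L_n(s_n)=(g_n-g)\int_0^1\sum_iW_i\,\psi'\Big(\frac{Y_i-g-t(g_n-g)}{s_n}\Big)dt.$$

Since $\psi'$ is continuous and vanishes at infinity, $\psi'((y-a)/\sigma)\to\psi'((y-g)/s)$ uniformly in $y$ as $(a,\sigma)\to(g,s)$. The integral is therefore $A_n+o_P(1)$, and Lemma 3.1 gives (3.2).

Under (C1), dividing (3.2) by $\lambda c_n^{1/2}$ gives

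$$(1+o_P(1))\,U_n=V_n+\lambda^{-1}c_n^{-1/2}B_n+o_P(1). \tag{4.1}$$

Parts (b) and (c) follow from (4.1), one coordinate at a time. ∎

**Verification of Example 3.2.** Here $g=0$, $s=1$ and $\lambda=1/2$. The number $N$ of observations in the window is binomial $(n,2h)$, so $E\sum_iW_i^2\le2E(N+1)^{-1}\le c_n$.

Given $N$, these observations are independent, with $X_i$ uniform on $(-h,h)$. The variables $\arctan Y_i$ are then bounded and centered, with variance tending to $\pi^2/16$. Since $N/(nh)\to2$ in probability, $V_n$ is asymptotically normal.

The responses in the window are within $O(h)$ of $\pm1$, in proportions tending to $1/2$. Hence $s_n\to1$, $g_n\to0$ and $A_n\to1/2$ in probability. The proportion of responses above $\tan(\pi/4+h/4)$ tends to $3/16>1/8$, and $\tan(\pi/4+h/4)\ge1+h/2$. Thus $s_n\ge1+h/4$ with probability tending to one.

Put $q_\sigma(u)=\psi_\sigma(\tan(\pi/4+u))$. Then $\bar L_n(\sigma)=\frac12\sum_iW_i[q_\sigma(X_i)-q_\sigma(0)]$, and in particular $\bar L_n(1)=\frac12\sum_iW_iX_i$. For $1\le\sigma\le2$ and $|u|\le1/2$ we have $0<q_\sigma'(0)<2$ and

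$$q_\sigma''(u)=\frac{\sigma^2(\sigma^2-1)\cos2u}{[\sigma^2\cos^2(\pi/4+u)+\sin^2(\pi/4+u)]^2}\ge\frac25(\sigma-1).$$

By Taylor's formula, with probability tending to one,

$$B_n\ge\frac h{40}\sum_iW_iX_i^2-\Big|\sum_iW_iX_i\Big|.$$

The first sum is $h^2(1/3+o_P(1))$ and the second is $O_P(hc_n^{1/2})$. Since $c_n^{-1/2}h^3=n^{1/16}$, we get $c_n^{-1/2}B_n\to+\infty$. By (4.1), $U_n\to+\infty$ in probability. ∎

**Proof of Lemma 3.2.** Write $Y_i=g(X_i)+s(X_i)\varepsilon_i$, where the $\varepsilon_i$ are independent copies of $\varepsilon\sim F_0$, independent of the design. Limits of random quantities are in probability.

*Consistency and (C1).* Let $\phi$ be bounded and continuous. The function $u\mapsto E\phi(g(u)+s(u)\varepsilon)$ is bounded and continuous at $x$. So (3.3), (3.4) and the conditional Chebyshev inequality give $\sum_iW_i\phi(Y_i)\to E\phi(g+s\varepsilon)$. This proves (C1).

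By H9′, $\sup_t|\psi(t/s_n)-\psi(t/s)|\le C|\log(s_n/s)|\to0$. Hence the left side of (1.2), with $g+a$ in place of $g_n$, tends to $E\psi(\varepsilon-a/s)$. This limit has the sign of $-a$, so monotonicity gives $g_n\to g$, as in Huber (1964).

*Bias and (C2).* Put $\mu(u,\sigma)=E\psi_\sigma(g(u)-g+s(u)\varepsilon)$, so that $\bar L_n(\sigma)=\sum_iW_i\mu(X_i,\sigma)$. By symmetry, $E\psi_\sigma(s(u)\varepsilon)=0$. Thus, for $u$ near $x$,

$$\mu(u,\sigma)=\Delta(u)\int_0^1E\psi'\Big(\frac{t\Delta(u)+s(u)\varepsilon}{\sigma}\Big)dt,$$

and the integral tends to $\lambda$ as $(u,\sigma)\to(x,s)$. Also $|\mu(u,\sigma)|\le\sigma\|\psi\|_\infty$ for all $u$. For every $\eta>0$ there is therefore a $\delta>0$ with

$$\sup_{|\sigma-s|\le\delta}\Big|\bar L_n(\sigma)-\lambda\sum_iW_i\Delta(X_i)\Big|\le\eta\sum_iW_i|\Delta(X_i)|+CT_n(\delta).$$

By (3.4) and (3.5), both $c_n^{-1/2}\bar L_n(s_n)$ and $c_n^{-1/2}\bar L_n(s)$ tend to $\lambda b$. This proves (C2).

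*Normal limit.* The conditional variance of $\psi_s(Y_i-g)-s\psi(\varepsilon_i)$ given $X_i=u$ is bounded, and it tends to zero as $u\to x$. So for every $\eta>0$ and a suitable $\delta$, the conditional variance of $L_n(s)-s\sum_iW_i\psi(\varepsilon_i)$ is at most $\eta\sum_iW_i^2+CT_n(\delta)^2$. It is thus $o_P(c_n)$. The conditional mean is $\bar L_n(s)$, and so

$$V_n=b+\frac s\lambda\,c_n^{-1/2}\sum_iW_i\psi(\varepsilon_i)+o_P(1). \tag{4.2}$$

Fix real $t_1,\dots,t_p$ and put $a_i=c_n^{-1/2}\sum_jt_jW_{ni}(x_j)$. If $j\ne l$, every $X_i$ is at distance at least $\|x_j-x_l\|/2$ from one of these two points. Hence $c_n^{-1}\sum_iW_{ni}(x_j)W_{ni}(x_l)\to0$ by (3.3) and (3.4). It follows that $\max_i|a_i|\to0$ and $\sum_ia_i^2\to\sum_jt_j^2v(x_j)$.

Near zero, the characteristic function of $\psi(\varepsilon)$ is $\exp\{-\frac12t^2E\psi^2(\varepsilon)+o(t^2)\}$. The conditional characteristic function of $\sum_ia_i\psi(\varepsilon_i)$ at $1$ therefore tends to $\exp\{-\frac12E\psi^2(\varepsilon)\sum_jt_j^2v(x_j)\}$. By bounded convergence, so does the unconditional one. Now use (4.2) and Theorem 3.1(b). ∎

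**Proof of Proposition 3.1.** Fix $\delta>0$. For $r>0$, let $\phi_r(u)$ be any one of

$$K(u),\qquad K^2(u),\qquad K(u)\frac{I\{r\|u\|>\delta\}}r,\qquad K(u)\frac{\Delta(x+ru)}r,\qquad K(u)\frac{|\Delta(x+ru)|}r.$$

As $r\downarrow0$, $\phi_r$ tends pointwise to a limit $\phi_0$, which is respectively $K$, $K^2$, $0$, $Kg'(x,\cdot)$ or $K|g'(x,\cdot)|$. Moreover $|\phi_r|\le CG$, where $G(u)=(1+\|u\|)K(u)$ is bounded and integrable. We claim that

$$\int\phi_r(u)f(x+ru)\,du\to f(x)\int\phi_0, \tag{4.3}$$

and likewise for $|\phi_r|$. This is Bochner's argument (Parzen, 1962). Choose $\rho>0$ so that $f$ is bounded within distance $\rho$ of $x$. Dominated convergence applies on $\{r\|u\|\le\rho\}$. The rest of the integral is bounded in absolute value by $C\rho^{-d}\sup_{\|u\|>\rho/r}\|u\|^dG(u)$, which tends to zero by N1′.

Put $S_n(r)=(nr^d)^{-1}\sum_i\phi_r((X_i-x)/r)$. Its mean is the left side of (4.3), and its variance is at most $C/(nr^d)$ for small $r$. So, with $r_n=h_n$,

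$$S_n(r_n)\to f(x)\int\phi_0\quad\text{in probability}. \tag{4.4}$$

We also have, with $\kappa=1$,

$$c_n\,nr_n^d\to\kappa,\qquad c_n^{-1/2}r_n\to\beta^{1+d/2}\kappa^{1/d}. \tag{4.5}$$

The first choice of $\phi_r$ gives the denominator of the weights, and shows that $\max_iW_i=O_P(c_n)$. Dividing the other four sums by the appropriate power of this denominator, we obtain (3.3) to (3.5) with

$$v=\frac{v_K}{\kappa f(x)},\qquad b=\beta^{1+d/2}\kappa^{1/d}\,b_K(x).$$

Lemma 3.2 now applies. ∎

**Proof of Proposition 3.2.** It suffices to prove (4.4) and (4.5), in probability, for $r_n=H_n$ and $\kappa=1/(\omega f(x))$.

Write $k=k_n$ and $Q(r)=P(\|X-x\|\le r)$, and note that $k\to\infty$ and $k/n\to0$. The variable $Q(H_n)$ is the $k$th order statistic of a uniform sample, with mean $k/(n+1)$ and variance at most $k/n^2$. Also $Q(r)\sim\omega f(x)r^d$ as $r\downarrow0$. Therefore, in probability,

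$$nQ(H_n)/k\to1,\qquad H_n\to0,\qquad nH_n^d/k\to1/(\omega f(x)). \tag{4.6}$$

This gives (4.5).

For (4.4) we condition on $H_n=r$, as in Mack and Rosenblatt (1979). One observation lies on the sphere of radius $r$ about $x$, and it contributes $O(1/(nr^d))$ to $S_n(r)$. Up to order, the others form two independent samples, of sizes $k-1$ and $n-k$, from the law of $X$ conditioned to lie inside and outside that sphere. Their contribution has conditional mean

$$\frac{k-1}{nQ(r)}\int_{\|u\|<1}\phi_r(u)f(x+ru)\,du+\frac{n-k}{n(1-Q(r))}\int_{\|u\|>1}\phi_r(u)f(x+ru)\,du.$$

Its conditional variance is at most $C/(nr^d)$ times the same expression with $|\phi_r|$ in place of $\phi_r$. At $r=H_n$, (4.6) shows that both fractions tend to one and that $nr^d\to\infty$. So (4.4) follows from (4.3) and Chebyshev's inequality. ∎

**Proof of Proposition 3.3.** Since $c_n\le v_{n1}=o(c_n^{1/2})$, we have $c_n\to0$, and (3.3) holds with $v=1$. Also $k_n/n\to0$, so (4.6) applies and gives

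$$\sum_iW_i\min(1,\|X_i-x\|)\le H_n+\sum_{j>k_n}v_{nj}=o_P(c_n^{1/2}).$$

This implies (3.4), and (3.5) with $b=0$. Lemma 3.2 concludes the proof. ∎
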